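# Backpropagation Through Sampled Robust Decision Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative decision-focused learning draws $M$ particles from a predictor, solves a nonsmooth convex program on them, and backpropagates through the solution. The sampled program has kinks where the population program has curvature, so the usual arguments do not justify this gradient. We determine when it is valid.

Suppose the predictor is smooth and the layer has a strongly convex penalty, as the Wasserstein-robust portfolio layer does. We prove that the sampled decision is Lipschitz in mean square. The constant does not involve $M$, the decision dimension, the constraints, or the number of pieces of the loss. This yields an unbiased gradient of bounded variance and a convergence guarantee for end-to-end training.

For regular piecewise-affine problems we then identify the limit law of the gradient as $M\to\infty$, with necessary and sufficient conditions for unbiasedness and for consistency. In mean–CVaR allocation without robustness, the gradient with respect to the predicted mean vanishes for every $M$. Any radius $\rho>0$ removes the limiting bias, at the cost of a second moment of order $1/\rho$.

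## 1 Introduction

Decision-focused learning (DFL) trains a predictor through the optimization problem that consumes its output (Donti et al., 2017). Recent methods predict a whole distribution (Wang et al., 2026; Zhao et al., 2026). Distributionally robust DFL, or DRDFL (Anonymous, 2026), also surrounds that distribution with a conformally calibrated Wasserstein ball. In practice the distribution is replaced by particles, and a differentiable solver supplies the gradient.

For losses such as conditional value-at-risk (CVaR), this replacement changes the derivative. The DRDFL gradient formula contains a curvature term created by scenarios that switch between pieces of the loss. A finite sample has no such curvature. Instead, a few particles sit exactly on kinks and act as constraints, however large the sample is. Their KKT matrix can be arbitrarily ill conditioned. It is therefore unclear whether the computed gradient has the right mean or a bounded variance, and whether more particles help.

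Our results answer these questions.

(i) **A guarantee for every sample size.** With a strongly convex penalty, the pathwise gradient is unbiased for the expected sampled objective, and its second moment is bounded uniformly in $M$. No constraint qualification or strict complementarity is needed (Section 3.1).

(ii) **Convergence of training.** Perturbed stochastic gradient descent through the sampler, the calibrated radius and the solver finds approximate stationary points of the population objective (Section 3.2).

(iii) **The exact limit.** We find the limit law of the backpropagated derivative and characterize when it is unbiased and when it is consistent (Section 4).

(iv) **The role of robustness.** In portfolio allocation, a positive radius restores a gradient signal that the unregularized layer loses. Third moments can still diverge (Section 5).

### 1.1 Related Work

**Differentiating optimization problems.** Classical pathwise gradient estimation requires an integrable Lipschitz constant for the sample paths (Glasserman, 1991). Bilevel complexity results assume a smooth lower level (Ghadimi & Wang, 2018) or regular linear constraints (Kornowski et al., 2024). Nonsmooth implicit differentiation requires an invertibility condition (Bolte et al., 2021). These approaches do not give bounds that are uniform in the number of sampled kinks. Wilder et al. (2019) added a quadratic penalty to overcome the zero gradients of deterministic linear programs. We analyze what a penalty does when the program is sampled.

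**Quantile gradients.** The derivative of a sample quantile is asymptotically unbiased but inconsistent (Hong, 2009). Noorani et al. (2024) give its limit law and the consequences for conformal training. These are the closest gradient results we know. They concern one unconstrained variable, and the bias found in Section 4 does not occur there.

**Determinantal laws.** Knight (2008) found the limit law of the observations interpolated by linear quantile regression. Proposition 4.1, a tool for our limit theorem, extends that result to several pieces, curvature and constraints. That interpolation on a determinantal sample averages to a least-squares or ridge solution is due to Dereziński & Warmuth (2017) and Dereziński et al. (2020). We use their determinant technique.

## 2 Problem Statement

We suppress the feature vector and assume that all constants are uniform in it. A decision $w$ lies in a compact convex set $\mathcal W\subset\mathbb R^{n_w}$. Its loss under $c\in\mathbb R^{n_c}$ is

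$$f(w,c)=\sup_k\{a_k(w)^\top c+b_k(w)\},\tag{1}$$

with $a_k$ affine and $b_k$ convex. The index set is arbitrary, so (1) includes every finite jointly convex loss. For $\alpha\in(0,1)$ and $\beta\ge0$, put $\gamma=1+\beta/\alpha$ and define the layer

$$w(P,\rho)=\operatorname*{argmin}_{w\in\mathcal W}\ \mathcal R_P(w)+\rho\,\Omega(w),\qquad \mathcal R_P(w)=\mathbb E_Pf(w,c)+\beta\,\mathrm{CVaR}^P_\alpha f(w,c).\tag{2}$$

With $\beta=0$ and $\Omega=\max_k|a_k|$, this is the Wasserstein-1 layer of Anonymous (2026, Proposition I.1). Their portfolio layer is also of this form; see Section 5.

The predictor generates particles $c_i=T_\theta(h_i)$ from i.i.d. latent variables, where $\theta\in\mathbb R^{n_\theta}$. Let $P_\theta$ be the law of one particle and $\widehat P_\theta$ the empirical law of $M$ particles. A calibration batch supplies a radius $\hat\rho_\theta$. The sampled decision is

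$$w_M(\theta)=w(\widehat P_\theta,\hat\rho_\theta).$$

The latent variables and the batch are held fixed as $\theta$ varies. Section 3 uses two assumptions.

**Assumption 2.1 (Layer).** All particles lie in a set $\mathcal C$. For $c\in\mathcal C$, the function $f(\cdot,c)$ is $G$-Lipschitz and bounded in absolute value by $B$ on a neighborhood of $\mathcal W$. Each $a_k$ is $A$-Lipschitz and bounded by $A$ on $\mathcal W$. On $\mathcal W$, the penalty $\Omega$ is $G_\Omega$-Lipschitz and $\rho_{\min}\Omega$ is $\kappa$-strongly convex, where $\rho_{\min},\kappa>0$.

**Assumption 2.2 (Predictor and radius).** The map $\theta\mapsto T_\theta(h)$ is $C^2$. So is $\theta\mapsto P_\theta$, in the norm $\|\mu\|=|\mu|(\mathcal C)$. For each unit vector $e$ there are constants such that, for all $\theta$,

$$\mathbb E|\partial_eT_\theta|^2\le\tau_1^2,\qquad \mathbb E|\partial_e^2T_\theta|\le\tau_2,\qquad \|\partial_eP_\theta\|\le\pi_1,\qquad \|\partial_e^2P_\theta\|\le\pi_2 .$$

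The radius $\hat\rho_\theta\ge\rho_{\min}$ is $L_\rho$-Lipschitz in $\theta$ and independent of the latent variables.

The DRDFL radius is an order statistic of nonnegative Sinkhorn scores plus a positive correction. When finite, it has these properties if the generator is uniformly Lipschitz in $\theta$.

## 3 Guarantees for Every Number of Particles

### 3.1 Mean-square regularity

Moving every particle by $t$ changes the sampled objective by $O(t)$, but it can change the slopes by a constant. Strong convexity alone therefore bounds the change in the decision only by $O(\sqrt t)$. In mean square, the linear rate holds.

**Theorem 3.1 (Uniform regularity).** *Under Assumptions 2.1 and 2.2, for all $M\ge1$, $\theta$, $t$ and unit vectors $e$,*

$$\big(\mathbb E|w_M(\theta+te)-w_M(\theta)|^2\big)^{1/2}\le K_e|t|,$$

*where*

$$K_e=\frac{2\gamma(A\tau_1+G\pi_1)+G_\Omega L_\rho}{\kappa}+\sqrt{\frac{\gamma(A\tau_2+B\pi_2)}{\kappa}} .\tag{3}$$

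See Appendix A for the proof. It bounds the motion of the decision by a second difference of the optimal value, and then bounds the expectation of that difference by differentiating the law of the particles.

Let $\mathcal L$ be a 1-Lipschitz task loss of $w$, such as the rescaled realized mean–CVaR of an allocation. It may depend on an independently drawn training point. Define

$$F_M(\theta)=\mathbb E\,\mathcal L(w_M(\theta)),\qquad g_M(\theta)=\nabla_\theta\big[\mathcal L(w_M(\theta))\big].$$

Assume $K=\sup_eK_e<\infty$, and put $\bar K^2=\sum_jK_{e_j}^2$, where the sum runs over the coordinate directions.

**Corollary 3.1 (Validity of the pathwise gradient).** *For almost every $\theta$, the partial derivatives forming $g_M(\theta)$ exist almost surely, and*

$$\mathbb E\,g_M(\theta)=\nabla F_M(\theta),\qquad \mathbb E|g_M(\theta)|^2\le\bar K^2 .$$

See Appendix A for the proof.

### 3.2 Convergence of end-to-end training

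Let $\rho_\theta\ge\rho_{\min}$ be the population radius, assumed $L_\rho$-Lipschitz. Put

$$F(\theta)=\mathbb E\,\mathcal L(w(P_\theta,\rho_\theta)),\qquad \varepsilon_{\rm cal}=\sup_\theta\mathbb E|\hat\rho_\theta-\rho_\theta| .$$

The objective $F$ need not be smooth. We therefore use the Goldstein subdifferential $\partial_\delta F(\theta)$, the convex hull of the Clarke subgradients at points within distance $\delta$ of $\theta$. Consider the iteration

$$\theta_{s+1}=\theta_s-\eta\,g_M(\theta_s+\delta u_s),$$

where $u_s$ is uniform on the unit ball and all randomness is drawn afresh at each step.

**Theorem 3.2 (Training guarantee).** *Let $\Delta=\operatorname{diam}\mathcal W$, $\Lambda=\sqrt{n_\theta}K/\delta$ and $\eta=\sqrt{2\Delta/(\Lambda\bar K^2N_{\rm it})}$. Under Assumptions 2.1 and 2.2, an iterate $\bar\theta$ chosen uniformly from the first $N_{\rm it}$ satisfies*

$$\mathbb E\operatorname{dist}\big(0,\partial_\delta F(\bar\theta)\big)\le\Big(\frac{2\Delta\Lambda\bar K^2}{N_{\rm it}}\Big)^{1/4}+\frac{\sqrt{n_\theta}}{\delta\kappa}\Big(\frac{2\gamma G}{\sqrt M}+G_\Omega\,\varepsilon_{\rm cal}\Big).\tag{4}$$

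See Appendix B for the proof. More particles reduce the second term of (4) but leave the variance bound unchanged. The next section shows that the noise really does persist.

## 4 The Limit of the Backpropagated Derivative

### 4.1 Setting

This section does not use Assumptions 2.1 and 2.2. Absorb the penalty into the loss and any auxiliary variables into the decision $z$. The layer then minimizes the expectation of

$$\max_{k\le N_K}\ell_k(z,c,\theta),\qquad \ell_k(z,c,\theta)=a_k(z)^\top T_\theta(c)+b_k(z,\theta),$$

subject to finitely many constraints $g_j(z)\le0$, after affine equalities are eliminated. Each $a_k$ is affine, and $b_k(\cdot,\theta)$ and $g_j$ are convex on an open convex domain. Both Wasserstein layers of DRDFL have this form.

We vary one scalar parameter $\theta$ near zero and treat the radius as a given function of it. As for a normalizing flow, $T_\theta$ is a diffeomorphism that moves the current particles, with $T_0$ the identity. Let $\mathcal F_k(z)$ be the set of $c$ for which piece $k$ is the unique maximizer at $(z,0)$.

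**Assumption 4.1.**

(a) The particles have a continuous density $p$ that decays faster than every polynomial. The velocity $\partial_\theta T_\theta(c)$ is jointly continuous and $O(1+|c|)$.

(b) At $\theta=0$ the population minimizer $z^*$ is unique. The $b_k$ and $g_j$ are $C^2$ near $(z^*,0)$. The active constraints have linearly independent gradients and positive multipliers $\nu_j^*$.

(c) Each $\mathcal F_k(z^*)$ has positive probability, and the matrix $H$ in (5) is positive definite.

Let $\Pi$ project onto the tangent space of the active constraints, which we identify with $\mathbb R^n$. For $k\ne l$, let $\Gamma_{kl}$ be the set of $c$ for which exactly the pieces $k$ and $l$ are maximal at $z^*$. On $\Gamma_{kl}$, with $k<l$, define

$$d\sigma=\frac{p\;d(\text{surface area})}{|a_k(z^*)-a_l(z^*)|},\qquad q=\Pi\nabla_z(\ell_k-\ell_l),\qquad v=\partial_\theta(\ell_k-\ell_l).$$

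Derivatives are taken at $(z^*,0)$. Writing $k(c)$ for the maximal piece, set

$$H_0=\Pi\Big(\mathbb E\nabla_z^2\ell_{k(c)}+\sum_j\nu_j^*\nabla^2g_j\Big)\Pi,\qquad y=\Pi\,\mathbb E\,\partial_\theta\nabla_z\ell_{k(c)} .$$

Thus $H_0\succeq0$ is the curvature that a finite sample retains. The total curvature and the derivative of the population decision are

$$H=H_0+\int qq^\top d\sigma,\qquad J=-H^{-1}\Big(y+\int qv\,d\sigma\Big).\tag{5}$$

Appendix C.1 verifies this formula.

Let $z_M$ be the least-norm minimizer of the sampled problem. A particle is *tied* if several pieces are maximal for it at $z_M$. Implicit differentiation linearizes the KKT equations while keeping the ties and the active constraints in force. Its output is

$$J_M=\operatorname*{argmin}_u\ \tfrac12u^\top H_Mu+y_M^\top u,\tag{6}$$

where $H_M$ and $y_M$ are the derivatives $\nabla_z^2$ and $\partial_\theta\nabla_z$ of the sample Lagrangian. The minimum is over vectors tangent to the active constraints such that

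$$\nabla_z(\ell_k-\ell_l)^\top u+\partial_\theta(\ell_k-\ell_l)=0$$

for each tied particle and its maximal pieces. We set $J_M=0$ if this does not define a unique vector.

### 4.2 Limit law, bias and variance

For points $c^1,\dots,c^r$, let $Q$ have rows $q(c^i)^\top$, and put

$$D(c^1,\dots,c^r)=(-1)^r\det\begin{pmatrix}H_0&Q^\top\\Q&0\end{pmatrix}.$$

Let $\mathcal X$ be the random finite set whose law on $r$-point configurations, $0\le r\le n$, is

$$\frac{D(c^1,\dots,c^r)}{r!\,\det H}\,\sigma(dc^1)\cdots\sigma(dc^r).\tag{7}$$

**Proposition 4.1 (Tied particles).** *Under Assumption 4.1, the set of tied particles converges in distribution to $\mathcal X$.*

See Appendix C for the proof. Now define

$$J_\infty=\operatorname*{argmin}_u\big\{\tfrac12u^\top H_0u+y^\top u:\ q(c)^\top u+v(c)=0\text{ for all }c\in\mathcal X\big\}$$

and

$$\mathcal E=\int_{q\ne0}(q^\top J+v)^2\,d\sigma .$$

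The quantity $\mathcal E$ measures how fast scenarios cross the kinks as $\theta$ and the population decision move together. We write $\|u\|_H^2=u^\top Hu$.

**Theorem 4.1 (Exact limit of backpropagation).** *Under Assumption 4.1, $J_M$ converges in distribution to $J_\infty$. Moreover:*

*(i) $\mathbb EJ_\infty=J$ if and only if $y\in\operatorname{range}H_0$. If $H_0=0$, then $\mathbb EJ_\infty=J+H^{-1}y$.*

*(ii) $J_M\to J$ in probability if and only if $\mathcal E=0$.*

*(iii) If $y\in\operatorname{range}H_0$, then*

$$\mathbb E\|J_\infty-J\|_{H_0}^2\ \le\ \mathcal E\ \le\ \mathbb E\|J_\infty-J\|_H^2 .\tag{8}$$

See Appendix D for the proof.

## 5 Portfolio Allocation

Take $f=-c^\top w$ on the simplex, with $\beta>0$ and $\Omega=\gamma|w|$. This is the Wasserstein-1 portfolio layer of Anonymous (2026). For bounded returns, Assumption 2.1 holds with $\kappa=\gamma\rho_{\min}/n_c$ (Appendix E).

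In the notation of Section 4, $z=(w,t)$ and

$$\ell_1=-T_\theta(c)^\top w+\beta t+\gamma\rho|w|,\qquad \ell_2=\ell_1+\tfrac\beta\alpha\big(-T_\theta(c)^\top w-t\big).$$

Write $\dot w_M$, $\dot w_\infty$ and $\dot w$ for the allocation components of $J_M$, $J_\infty$ and $J$. A *mean shift* is the perturbation $T_\theta(c)=c+\theta e$ at a fixed radius.

**Corollary 5.1.** *Suppose Assumption 4.1 holds.*

*(i) If $\rho=0$, a mean shift gives $\dot w_M=0$ for every $M$. However, $\dot w\ne0$ unless $e$ is constant on the assets held.*

*(ii) If $\rho>0$, then $\mathbb EJ_\infty=J$ for every perturbation. For a mean shift,*

$$\frac{(1+\beta)\,e^\top\dot w}{\gamma\rho\sqrt{n_c}}\ \le\ \mathbb E|\dot w_\infty|^2\ \le\ \frac{n_c(1+\beta)\,e^\top\dot w}{\gamma\rho}.$$

*(iii) Suppose all $n_c\ge3$ assets are held, and $v$ is not affine on some ball of $\Gamma_{12}$ where $p>0$. Then $\mathbb E|\dot w_M|^3\to\infty$.*

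See Appendix E for the proof. By part (ii), a population sensitivity of order one costs a second moment of order $1/\rho$. Parts (i) and (ii) give a reason, unrelated to distribution shift, why a robust layer can train better than an unregularized one. We have not tested how much of the reported empirical gap this explains.

## 6 Conclusion

A strongly convex penalty makes backpropagation through a sampled nonsmooth layer a valid stochastic gradient method, with a variance bound independent of the number of particles. The limit law shows when missing curvature causes bias and when more particles fail to remove the noise.

The finite-sample results require bounded Lipschitz losses and a smooth predictive law, and they do not cover the general Wasserstein-2 layer. The limit theorem covers both layers, but only in fixed dimension and without a rate.

## A Proof of Theorem 3.1 and Corollary 3.1

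Fix $\rho\ge\rho_{\min}$. Let $\Phi$ be the sampled objective and $V(c_1,\dots,c_M)$ its minimum. With $f_i=f(w,c_i)$,

$$\mathcal R_{\widehat P}(w)=\max\Big\{\frac1M\sum_i\big(1+\tfrac\beta\alpha\zeta_i\big)f_i:\ \zeta\in[0,1]^M,\ \sum_i\zeta_i=\alpha M\Big\}.\tag{9}$$

A maximizer fills the coordinates in decreasing order of loss. The first lemma is a replace-one estimate in the style of Bousquet & Elisseeff (2002).

**Lemma A.1.** *Replacing one particle changes $\Phi$ by a function that is bounded by $2\gamma B/M$ and is $2\gamma G/M$-Lipschitz.*

*Proof.* The weights in (9) are at most $\gamma/M$, which gives the first bound.

For the second, replace particle 1 and restrict to a unit-speed segment in $\mathcal W$. At almost every point, the derivative of (9) is the weighted sum of the derivatives $f_i'$, for any maximizer. Choose maximizers $\zeta$ and $\tilde\zeta$ before and after the replacement, ordering the other particles in the same way. The differences $\zeta_i-\tilde\zeta_i$ for $i\ge2$ then have a common sign and sum to $\tilde\zeta_1-\zeta_1$. Hence $\sum_i\zeta_if_i'$ changes by at most

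$$G(\zeta_1+\tilde\zeta_1+|\zeta_1-\tilde\zeta_1|)\le2G.$$

The sum $\sum_if_i'$ also changes by at most $2G$. ∎

**Lemma A.2.** *The function $U(\theta)=\int V\,dP_\theta^{\otimes M}$ satisfies*

$$\partial_e^2U\le\bar u:=\gamma B\pi_2+4\gamma^2G^2\pi_1^2/\kappa .$$

*Proof.* Dots denote derivatives along $e$. Since $V$ is bounded and symmetric,

$$\ddot U=M\int V\,d\big(\ddot P\otimes P^{\otimes(M-1)}\big)+M(M-1)\int V\,d\big(\dot P\otimes\dot P\otimes P^{\otimes(M-2)}\big).\tag{10}$$

The integral of a function against a signed measure of total mass zero is at most half its oscillation times the norm of the measure. By Lemma A.1, the first term is therefore at most $\gamma B\pi_2$.

For the second term, fix $c_3,\dots,c_M$ and a point $o\in\mathcal C$. Write $\Phi_{c_1c_2}$ for the objective and $w_o$ for the minimizer of $\Phi_{oo}$. The difference $\Phi_{c_1c_2}-\Phi_{oo}$ is $4\gamma G/M$-Lipschitz, so strong convexity gives

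$$0\le\Phi_{c_1c_2}(w_o)-V\le\sup_{d\ge0}\Big(\frac{4\gamma G}Md-\frac\kappa2d^2\Big)=\frac{8\gamma^2G^2}{\kappa M^2}.$$

Replacing $V$ by $\Phi_{c_1c_2}(w_o)$ thus changes the second term by at most $4\gamma^2G^2\pi_1^2/\kappa$. It remains to show that

$$\iint\Phi_{c_1c_2}(w_o)\,\dot P(dc_1)\dot P(dc_2)\le0.$$

The penalty and the sample mean integrate to zero. The sample CVaR equals $-B+\int_{-B}^B\psi(N_s)\,ds$, where $\psi(N)=\min\{1,N/(\alpha M)\}$ and $N_s$ counts the losses above $s$. Write $N_s=N+X_1+X_2$ with $X_i=\mathbf 1\{f(w_o,c_i)>s\}$. Then $\psi(N_s)$ is an affine function of $(X_1,X_2)$ plus $d_sX_1X_2$, where

$$d_s=\psi(N+2)-2\psi(N+1)+\psi(N)\le0.$$

Its double integral is $d_s\big(\dot P\{f(w_o,c)>s\}\big)^2\le0$. ∎

*Proof of Theorem 3.1.*

**Step 1: a midpoint inequality.** Keep $\rho$ fixed and let $t>0$. Use subscripts $\pm$ for the parameters $\theta\pm te$ and the subscript $0$ for $\theta$. Put $\bar w=(w_++w_-)/2$, $R=|w_+-w_-|$ and, for each particle, $\bar c=(c_++c_-)/2$. Since $a_k$ is affine,

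$$\tfrac12\sum_\pm a_k(w_\pm)^\top c_\pm=a_k(\bar w)^\top\bar c+\tfrac14\big(a_k(w_+)-a_k(w_-)\big)^\top(c_+-c_-).$$

Convexity of $b_k$ then yields

$$f(\bar w,c_0)\le\tfrac12\sum_\pm f(w_\pm,c_\pm)+\tfrac A4R\,|c_+-c_-|+A|\bar c-c_0| .$$

Let $s_1$ and $s_2$ be the particle averages of $|c_+-c_-|$ and $|\bar c-c_0|$. Use $\bar w$ as a candidate decision at $\theta$. By (9) and strong convexity,

$$V_0\le\tfrac12(V_++V_-)-\tfrac\kappa8R^2+\tfrac{\gamma A}4Rs_1+\gamma As_2 .\tag{11}$$

**Step 2: expectations.** We have $\mathbb Es_1^2\le4t^2\tau_1^2$ and $\mathbb Es_2\le t^2\tau_2/2$. Lemma A.2 gives $\mathbb E[\frac12(V_++V_-)-V_0]\le\bar ut^2/2$. Write $\mathbb ER^2=4t^2x^2$ with $x\ge0$. Then (11) and Cauchy–Schwarz give

$$\kappa x^2\le\bar u+\gamma A\tau_2+2\gamma A\tau_1x .$$

Hence $x\le2\gamma A\tau_1/\kappa+\sqrt{(\bar u+\gamma A\tau_2)/\kappa}$. Since $\theta$ and $t$ are arbitrary, this proves (3) for a fixed radius, with $L_\rho=0$.

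**Step 3: the radius.** Strong convexity gives

$$|w(P,\rho)-w(P,\rho')|\le G_\Omega|\rho-\rho'|/\kappa.\tag{12}$$

Condition on the calibration batch, apply Step 2 at the radius of one endpoint, and add (12). ∎

*Proof of Corollary 3.1.* Restrict $X=\mathcal L\circ w_M$ to a unit segment in a coordinate direction $e$. It is continuous, because the minimizer is unique and $\mathcal W$ is compact.

For each realization, the dyadic difference quotients of $X$ form a martingale with respect to Lebesgue measure on the segment. Their squared $L^2$ norms increase and have expectation at most $K_e^2$. The martingale is therefore almost surely bounded in $L^2$, and $X$ is a primitive of its limit. By Fubini's theorem, for almost every $\theta$ the derivative $\partial_eX(\theta)$ exists almost surely.

At such a point the difference quotients are bounded in $L^2(\mathbb P)$, hence uniformly integrable. This gives $\mathbb E\partial_eX=\partial_eF_M$. Fatou's lemma gives $\mathbb E(\partial_eX)^2\le K_e^2$. ∎

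## B Proof of Theorem 3.2

**Step 1: sampling error.** We first show that

$$\big(\mathbb E|w(\widehat P,\rho)-w(P,\rho)|^2\big)^{1/2}\le\frac{2\gamma G}{\kappa\sqrt M}.\tag{13}$$

Let $w^*=w(P,\rho)$ and write $\mathcal R_P=\min_t\mathbb E[f+\beta t+\frac\beta\alpha(f-t)_+]$, with optimal threshold $t^*$. For finite convex integrands with finite expectation, subdifferentiation commutes with expectation (Shapiro et al., 2009, Chapter 7). Optimality therefore supplies measurable $s(c)\in\partial_wf(w^*,c)$ and $\zeta(c)\in[0,1]$ with two properties:

- $\zeta=1$ where $f>t^*$, $\zeta=0$ where $f<t^*$, and $\mathbb E\zeta=\alpha$.
- For $s^*=\mathbb E(1+\frac\beta\alpha\zeta)s$, the vector $-s^*$ is a subgradient at $w^*$ of $\rho\Omega$ restricted to $\mathcal W$.

When $\beta=0$, the variable $\zeta$ is not needed.

Starting from $(\zeta(c_i))_i$, add mass in decreasing order of loss, or remove it in increasing order, until the sum is $\alpha M$. This gives a maximizer $\hat\zeta$ of (9) at $\ell_1$-distance $|\sum_i\zeta(c_i)-\alpha M|$. Thus $\hat s=M^{-1}\sum_i(1+\frac\beta\alpha\hat\zeta_i)s(c_i)$ is within $2\gamma G/\sqrt M$ of $s^*$ in $L^2$. The vector $\hat s-s^*$ is a subgradient of the constrained sampled objective at $w^*$, so strong convexity gives (13).

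By (12) and (13),

$$\sup_\theta|F_M-F|\le b:=\big(2\gamma G/\sqrt M+G_\Omega\varepsilon_{\rm cal}\big)/\kappa.$$

Theorem 3.1 shows that $F_M$ is $K$-Lipschitz. Taking $\hat\rho=\rho$ and letting $M\to\infty$ shows the same for $F$.

**Step 2: descent.** We use uniform smoothing as in Lin et al. (2022). For bounded continuous $h$, let $h^\delta(\theta)=\mathbb Eh(\theta+\delta u)$. The divergence theorem gives $\nabla h^\delta(\theta)=(n_\theta/\delta)\,\mathbb E[h(\theta+\delta u')u']$, with $u'$ uniform on the sphere. Hence $|\nabla h^\delta|\le\sqrt{n_\theta}\,\|h\|_\infty/\delta$.

Applied to differences of translates of $F_M$, this shows that $\nabla F_M^\delta$ is $\Lambda$-Lipschitz. Applied to $F_M-F$, it gives $|\nabla F_M^\delta-\nabla F^\delta|\le\sqrt{n_\theta}\,b/\delta$.

By Corollary 3.1, the update direction is unbiased for $\nabla F_M^\delta$ and has second moment at most $\bar K^2$. The oscillation of $F_M^\delta$ is at most $\Delta$. Summing the descent inequality gives

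$$\mathbb E|\nabla F_M^\delta(\bar\theta)|^2\le\frac\Delta{\eta N_{\rm it}}+\frac{\eta\Lambda\bar K^2}2=\sqrt{\frac{2\Delta\Lambda\bar K^2}{N_{\rm it}}}.$$

Finally, $\nabla F^\delta(\bar\theta)$ is an average of gradients of $F$ over the $\delta$-ball, so it lies in $\partial_\delta F(\bar\theta)$. ∎

## C Proof of Proposition 4.1

### C.1 Preliminaries

**A determinant expansion.** For an $n\times n$ matrix $E$ and a square-integrable vector function $q'$, let $Q'$ have rows $q'(c^i)^\top$. Then

$$\det\Big(E+\int qq'^\top d\sigma\Big)=\sum_{r=0}^n\frac{(-1)^r}{r!}\int\det\begin{pmatrix}E&Q^\top\\Q'&0\end{pmatrix}d\sigma^{\otimes r}.\tag{14}$$

For invertible $E$, the signed integrand is $\det E\,\det(Q'E^{-1}Q^\top)$, and (14) is the finite-rank Fredholm expansion. Both sides are polynomial in $E$, so the identity holds in general.

Approximating $H_0$ by positive definite matrices shows that $D\ge0$. Thus (7) is a probability law, and for bounded measurable $\omega$,

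$$\mathbb E\prod_{c\in\mathcal X}\omega(c)=\frac{\det H_\omega}{\det H},\qquad H_\omega=H_0+\int\omega\,qq^\top d\sigma.\tag{15}$$

**Derivatives of cell integrals.** Let $x=(z,\theta)$ and $x^*=(z^*,0)$, and extend the notation $\mathcal F_k$ to $x$. For continuous $\psi$ of polynomial growth, the standard boundary formula holds at $x^*$:

$$\nabla_x\int_{\mathcal F_k(x)}\psi p=\sum_{l\ne k}\int_{\Gamma_{kl}}\psi\,\nabla_x(\ell_k-\ell_l)\,d\sigma .\tag{16}$$

To verify it, note that the vectors $a_k(z^*)$ are distinct. For fixed $k$, the hyperplanes $\{\ell_k=\ell_l\}$ are also distinct. A failure of either statement would leave some cell empty.

Put $x=x^*+tu_t$ with $u_t\to u$, and telescope the change in $\prod_{l\ne k}\mathbf 1\{\ell_k>\ell_l\}$. In term $l$, substitute $c=c_0+ts\,a/|a|^2$, where $a=a_k(z^*)-a_l(z^*)$ and $c_0$ lies on the hyperplane. Then $(\ell_k-\ell_l)/t$ tends to $s+\nabla_x(\ell_k-\ell_l)^\top u$. The product of the other indicators tends to $\mathbf 1_{\Gamma_{kl}}(c_0)$ almost everywhere. The term vanishes unless $|s|=O(1+|c_0|)$, so dominated convergence proves (16).

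**Linearizing the constraints.** Suppose KKT points $z$ tend to $z^*$, and their objective subgradients $s$ tend to the population gradient. Linear independence forces the multipliers to converge to $\nu^*$, so the active set is eventually that of $z^*$. Put $d=z-z^*$. Expanding the active constraints and projecting the stationarity equation gives

$$d=\Pi d+O(|d|^2),\qquad \Pi s+\Pi\sum_j\nu_j^*\nabla^2g_j(z^*)\,d=o(|d|).\tag{17}$$

By convexity and uniqueness, population minimizers tend to $z^*$ as $\theta\to0$. Expand the population gradient $\sum_k\int_{\mathcal F_k(x)}\nabla_z\ell_k\,p$ using (16), and substitute into (17). The result is

$$H\Pi d+\theta\Big(y+\int qv\,d\sigma\Big)=o(|d|+|\theta|),$$

which proves (5).

### C.2 The limit of the tied set

Set $\theta=0$ and fix a continuous function $\omega$ with $0<\epsilon\le\omega\le1$.

**Step 1: a comparison model.** Freeze each particle independently with probability $1-\omega(c)$. A frozen particle uses, for all $z$, the piece that is maximal at $z^*$, and it is never counted as tied. The original model is $\omega\equiv1$. The subdensity of particles that use piece $k$ at $z$ is

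$$p^\omega_{k,z}=\omega p\,\mathbf 1_{\mathcal F_k(z)}+(1-\omega)p\,\mathbf 1_{\mathcal F_k(z^*)}\le p.$$

The population objectives satisfy $\Phi^\omega\ge\epsilon\Phi^1+(1-\epsilon)\Phi^0$, with equality at $z^*$. The convex function $\Phi^0$ has the same gradient there as $\Phi^1$. Hence $z^*$ is the unique minimizer of $\Phi^\omega$. Convexity and the law of large numbers give $z_M\to z^*$ in each model.

Let $I$ index the tied particles. For $z_M$ near $z^*$ we have $|I|\le\dim z$ almost surely. Indeed, a tuple of $\dim z+1$ particles tied at some nearby $z$ lies in the projection of one of finitely many $C^1$ manifolds. Each has dimension one less than the space of tuples.

**Step 2: Gaussian fluctuations.** Give each particle a vector $\mathsf s(z)$ with $N_K$ blocks. The block of the piece it uses is $(1,c)$, and the other blocks are zero. Break ties by index.

Let $\bar s_\omega(z)$ be the mean of this vector. The value $\bar s=\bar s_\omega(z^*)$ does not depend on $\omega$. By (16), $\bar s_\omega$ has a derivative $L_\omega$ at $z^*$.

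Let $\mathbb V$ be the space of block vectors whose scalar entries sum to zero. The covariance of $\mathsf s(z^*)$ is nonsingular on $\mathbb V$. Let $Y$ be a centered Gaussian with this covariance and density $\varphi$ on $\mathbb V$.

Define linear maps

$$C(z)(m_k,x_k)_k=\sum_k\big(\nabla a_k^\top x_k+m_k\nabla b_k(z)\big),\qquad C=\Pi C(z^*).$$

By (16), $CL_\omega=H_\omega-H_0$ on the tangent space.

Let $S$ be the sum of $\mathsf s(z_M)$ over the $N=M-|I|$ untied particles. Put

$$\xi_M=(S-N\bar s)/\sqrt M,\qquad u_M=\sqrt M(z_M-z^*).$$

The functions $\mathsf s(z)$ are built from indicators of polyhedra with boundedly many faces and have a square-integrable envelope. They form a Donsker class that is $L^2$-continuous at $z^*$. The tied particles contribute $o_P(\sqrt M)$ to any of these sums. Stochastic equicontinuity (van der Vaart, 1998, Lemma 19.24) therefore gives

$$\xi_M=Y_M+L_\omega u_M+o_P(1+|u_M|),\qquad Y_M\Rightarrow Y.$$

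Every sample subgradient at $z_M$ equals $C(z_M)S/M+o_P(M^{-1/2})$. Substitution in (17) gives $CY_M+H_\omega\Pi u_M=o_P(1+|u_M|)$. Since $H_\omega\succeq\epsilon H$,

$$(\xi_M,u_M)\Rightarrow(Y+L_\omega U,\ U),\qquad U=-H_\omega^{-1}CY.\tag{18}$$

**Step 3: an exact change of measure.** The following conditioning argument is modeled on the finite-sample density of Koenker & Bassett (1978). Write $S=(N_k,S_k)_k$. Let $Z(S,c_I)$ be the least-norm feasible minimizer of

$$\sum_k\big(a_k(z)^\top S_k+N_kb_k(z)\big)+\sum_{i\in I}\max_k\ell_k(z,c_i).$$

Fix $I$ and an assignment of pieces to the other particles. This pattern occurs exactly when three conditions hold: $Z$ exists, the particles in $I$ are unfrozen and tied at $Z$, and every other particle uses its assigned piece at $Z$ without a tie. Under these conditions the reduced objective agrees near $Z$ with $M$ times the sampled objective. Being the least-norm minimizer of a convex problem is a local property, so $z_M=Z$. The same argument at $z_M$ proves the converse.

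Now integrate over the untied particles with $S$ and $c_I$ fixed. The point $Z$ is constant during this integration. Thus, on $\{|I|=r,\ \min_kN_k\ge1\}$, the pair $(S,c_I)$ has density

$$\binom Mr\,\chi(S,c_I)\,\varrho^\omega_{M-r}(S;Z)\prod_{i\in I}\omega(c_i)p(c_i),$$

where

$$\varrho^\omega_N(S;z)=\frac{N!}{\prod_kN_k!}\prod_k(p^\omega_{k,z})^{*N_k}(S_k).$$

Here $\chi$ indicates that $Z$ exists and that all of $c_I$ is tied there. Neither $\chi$ nor $Z$ depends on $\omega$.

For continuous compactly supported $\Psi\ge0$ and large $M$, it follows that

$$\mathbb E_1\Big[\Psi(\xi_M,u_M)\prod_{i\in I}\omega(c_i)\Big]=\mathbb E_\omega\Big[\Psi(\xi_M,u_M)\frac{\varrho^1_N(S;z_M)}{\varrho^\omega_N(S;z_M)}\Big].\tag{19}$$

The next step shows that the denominator is positive on the support of $\Psi$.

**Step 4: the density ratio.** Uniformly for bounded $(\xi,u)$ and bounded $M-N$,

$$\varrho^\omega_N\big(N\bar s+\sqrt M\xi;\ z^*+u/\sqrt M\big)=\lambda_M\big(\varphi(\xi-L_\omega u)+o(1)\big),\tag{20}$$

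where $\lambda_M>0$ does not depend on $\omega$.

Stirling's formula handles the multinomial counts. Given the counts, the sums are independent. The normalized densities of their summands are bounded by a multiple of $p$ and converge in $L^1$ as $z\to z^*$. Their third moments are therefore uniformly bounded, and their covariances have nonsingular limits. Their characteristic functions are bounded in $L^2$ and have modulus uniformly below one outside each neighborhood of zero. Hence the Fourier proof of the local limit theorem for bounded densities (Feller, 1971, XV.5) applies uniformly. Multiplying the Gaussian factors gives (20).

**Conclusion.** By (18) and (20), the ratio in (19) converges in distribution, jointly with $(\xi_M,u_M)$, to $\varphi(\mathsf AY)/\varphi(Y)$, where

$$\mathsf A=\mathrm{Id}_{\mathbb V}+(L_1-L_\omega)H_\omega^{-1}C .$$

The ratio is bounded on the support of $\Psi$. Since $C(L_1-L_\omega)=H-H_\omega$, Sylvester's determinant identity gives $\det\mathsf A=\det H/\det H_\omega$.

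Let $M\to\infty$ and then $\Psi\uparrow1$. Use tightness on the left of (19) and monotone convergence on the right. This yields

$$\mathbb E_1\prod_{i\in I}\omega(c_i)\ \longrightarrow\ \int_{\mathbb V}\varphi(\mathsf Ax)\,dx=\frac{\det H_\omega}{\det H}.$$

By (15), the Laplace functionals converge to those of $\mathcal X$ for all bounded continuous nonnegative test functions. Constants are among these, so no point escapes to infinity. ∎

## D Proof of Theorem 4.1

**Convergence.** By Appendix C, the active set stabilizes and the multipliers converge. The projected versions of $H_M$ and $y_M$ converge in probability to $H_0$ and $y$. Near a point of $\Gamma_{kl}$, only the pieces $k$ and $l$ can tie. The limiting KKT matrix

$$\mathsf K=\begin{pmatrix}H_0&Q^\top\\Q&0\end{pmatrix}$$

is almost surely nonsingular, because its absolute determinant is the weight in (7). Proposition 4.1 and the continuous mapping theorem give $J_M\Rightarrow J_\infty$.

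By Cramer's rule, $DJ_\infty$ is polynomial in the values of $q$ and $v$ wherever $D\ne0$. Hence $J_\infty$ is integrable. Points with $q=0$ affect neither $J$ nor $\mathcal X$, so we remove them from $\sigma$. Put $\mathsf r=q^\top J+v$ and $\mathsf k=q^\top H^{-1}q$.

**Part (i).** For $e\in\mathbb R^n$, apply (14) with $E=H_0+ye^\top$ and $q'=q+ve$. By the matrix determinant lemma, the left side is $(1-e^\top J)\det H$. Where $D\ne0$, the signed integrand is $(1-e^\top J_\infty)D$.

Where $D=0$, a null vector $(u,\nu)$ of $\mathsf K$ satisfies $H_0u=0$, $Qu=0$ and $Q^\top\nu=0$, because $H_0\succeq0$. If $\nu\ne0$, then $(0,\nu)$ is a right null vector of the perturbed matrix. If $u\ne0$ and $y\in\operatorname{range}H_0$, then $(u,0)$ is a left null vector. So for $y\in\operatorname{range}H_0$ these configurations contribute nothing, and $\mathbb EJ_\infty=J$.

Now suppose $y\notin\operatorname{range}H_0$. Both $J$ and $J_\infty$ are linear in $(y,v)$, and the part due to $v$ is unbiased. We may therefore take $v=0$. Choose $e=y$, and let $D'\ge0$ be $D$ with $H_0$ replaced by $H_0+yy^\top$. The same calculation gives

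$$y^\top(\mathbb EJ_\infty-J)\det H=\sum_r\frac1{r!}\int_{D=0}D'\,d\sigma^{\otimes r}.$$

Let $m=\dim\ker H_0$. Then $D=0$ on every configuration of $m-1$ points. The matrix $H_0+yy^\top$ has nullity $m-1$. Simultaneous diagonalization by congruence shows that

$$\det\Big(H_0+yy^\top+t\int qq^\top d\sigma\Big)$$

has a positive coefficient of $t^{m-1}$. By (14), the term $r=m-1$ above is positive, so the bias is nonzero.

If $H_0=0$, then $|\mathcal X|=n$ and $J_\infty$ does not depend on $y$. Its mean is therefore $-H^{-1}\int qv\,d\sigma=J+H^{-1}y$.

**Part (ii).** If $\mathcal E=0$, then (5) gives $H_0J+y=0$. Thus $J$ is almost surely feasible and optimal in the definition of $J_\infty$.

Conversely, differentiating (15) shows that $\mathcal X$ has intensity $\mathsf k\,d\sigma$. If $\mathcal E>0$, then with positive probability $\mathcal X$ contains a point where $\mathsf r\ne0$. On that event $J$ is infeasible, so $J_\infty\ne J$.

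**Part (iii), first inequality.** Write $y=H_0y_0$. Apply (14) in dimension $n+1$, with both vector functions equal to $(q,v)$ and with

$$E=\begin{pmatrix}H_0&y\\y^\top&y_0^\top H_0y_0\end{pmatrix}\succeq0 .$$

By Schur complements, the left side is $(\|J+y_0\|_{H_0}^2+\mathcal E)\det H$. Where $D\ne0$, the signed integrand is $D\|J_\infty+y_0\|_{H_0}^2$. All other terms are nonnegative. Hence

$$\mathbb E\|J_\infty+y_0\|_{H_0}^2\le\|J+y_0\|_{H_0}^2+\mathcal E,$$

and unbiasedness gives the claim.

**Part (iii), second inequality.** We may assume that $J_\infty$ has a finite second moment. For bounded $\psi$, replacing $\sigma$ by $e^{t\psi}\sigma$ tilts the law (7) by $e^{tX}$, where $X=\sum_{c\in\mathcal X}\psi(c)$. The identity in part (i) holds for every $t$. Differentiating it at zero gives, for any vector $b$,

$$\operatorname{Cov}(b^\top J_\infty,X)=-\int\psi\,\mathsf r\,b^\top H^{-1}q\,d\sigma .$$

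By (15), $\operatorname{Var}X$ is the second derivative of $\log\det H_{e^{t\psi}}$ at zero. This is at most $\int\psi^2\mathsf k\,d\sigma$. Apply Cauchy–Schwarz, taking for $\psi$ truncations of $\mathsf r\,b^\top H^{-1}q/\mathsf k$. We obtain

$$\operatorname{Var}(b^\top J_\infty)\ge\int\mathsf r^2\,\frac{(b^\top H^{-1}q)^2}{\mathsf k}\,d\sigma .$$

Summing over the columns $b$ of $H^{1/2}$ proves (8). ∎

## E Proof of Corollary 5.1

Let $w$ lie in the simplex and let $\mathbf 1^\top u=0$. Then

$$(u^\top w)^2=\big(u^\top(w-\mathbf 1/n_c)\big)^2\le|u|^2(|w|^2-1/n_c).$$

The second derivative of $|w|$ along $u$ is $|u|^2/|w|-(u^\top w)^2/|w|^3$. It therefore lies between $|u|^2/n_c$ and $\sqrt{n_c}\,|u|^2$. This gives the value of $\kappa$ in Section 5. For tangent vectors $(u,s)$ it also gives

$$\frac{\gamma\rho}{n_c}|u|^2\le\|(u,s)\|_{H_0}^2\le\gamma\rho\sqrt{n_c}\,|u|^2.\tag{21}$$

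Stationarity in $t$ gives $\mathbb P(\mathcal F_2(z^*))=\alpha$. For a mean shift, it follows that $y=-(1+\beta)\Pi(e,0)$. The vector $u_0=(0,-e^\top w^*)$ satisfies $q^\top u_0+v=0$, $H_0u_0=0$ and $y^\top u_0=0$. Hence $J=u_0-H^{-1}y$ and

$$(1+\beta)\,e^\top\dot w=-y^\top J=y^\top H^{-1}y.\tag{22}$$

**Part (i).** At $\rho=0$ we have $H_M=0$, so (6) has a unique solution only if its feasible set is a single point. The vector $(0,-e^\top w_M)$ is always feasible, so $\dot w_M=0$. By (22), $\dot w\ne0$ whenever $\Pi(e,0)\ne0$.

**Part (ii).** By (21), $\ker H_0$ is the $t$-axis. The $t$-component of $y$ is zero for every perturbation, so Theorem 4.1(i) applies.

For a mean shift, $J_\infty-u_0$ minimizes $\frac12u^\top H_0u+y^\top u$ over a linear subspace. Therefore $\|J_\infty\|_{H_0}^2=-y^\top J_\infty$. Take expectations and use (21) and (22).

**Part (iii).** Here $n=n_c$, and $u\mapsto q(\cdot)^\top u$ is a bijection onto the affine functions on the hyperplane $\Gamma_{12}$. In the given ball, choose points with

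$$c^1=\tfrac12(c^2+c^3),\qquad v(c^1)\ne\tfrac12\big(v(c^2)+v(c^3)\big).$$

Add points of the ball so that $c^2,\dots,c^n$ are affinely independent. At this tuple $Q$ has corank one, and $\mathbf v=(v(c^i))_i$ lies outside its range. Thus $\operatorname{adj}(Q)\mathbf v\ne0$.

On a neighborhood of the tuple, $|J_\infty|=|Q^{-1}\mathbf v|$ is therefore at least a constant times $|\det Q|^{-1}$, while $D=(\det Q)^2$. So $\mathbb E|J_\infty|^3$ is at least a constant times the integral of $|\det Q|^{-1}$ over that neighborhood. This integral diverges, because $\det Q$ is a nonconstant affine function of $c^1$ whose zero set crosses the neighborhood.

There the tie equations bound the $t$-component of $J_\infty$ by a constant times $1+|\dot w_\infty|$. Hence $\mathbb E|\dot w_\infty|^3=\infty$. Convergence in distribution and Fatou's lemma give $\mathbb E|\dot w_M|^3\to\infty$. ∎
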